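# When is monotonicity free in segmented isotonic regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best non-increasing curve with at most $K$ steps can sometimes be found by ignoring monotonicity, because the unconstrained fit happens to be non-increasing. This paper determines when that occurs for $n$ noisy observations of a smooth decreasing function $f$, with at least $m$ observations per step. Under Gaussian noise there is a sharp threshold on the step length, $m_*=(4\sigma^2n^2\log n/(3\min|f'|^2))^{1/3}$, above which the relaxation is exact for every $K$. If $m=o(m_*)$, there is a sharp threshold on the number of steps, $K_1=(n/(12\sigma^2\log(n/m)))^{1/3}\int|f'|^{2/3}$. Beyond $K_1$, we count the jumps that go the wrong way, find two further transitions, and locate the point where isotonic regression becomes the better lower bound. Under heavy-tailed noise and short steps, the threshold is random and is set by the largest outlier.

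## 1. Introduction

We study the least-squares fit of a non-increasing stepwise curve with a limited number of steps and a minimum step length. Bucarey et al. (2021) posed this problem to estimate the bidding curves of electricity consumers. Their algorithm uses two lower bounds. One is the isotonic fit. The other comes from dropping monotonicity, and it solves the problem outright whenever the relaxed curve is non-increasing.

On their price-consumption data, this happens for every $K\le7$. At $K=8$, the relaxed curve acquires a tiny step, and the solution time goes from under an hour to over a day. A small minimum step length brings it back under an hour.

This raises a question which, to our knowledge, has not been studied: *for which numbers of steps, and which step lengths, is the monotonicity constraint redundant?* We answer it with sharp thresholds in both parameters (Theorems 1, 3 and 4), and we describe the relaxed fit after it ceases to be monotone (Theorem 2).

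The first threshold has a simple explanation. The $K$-th step reduces the error by about $nA^3/(6K^3)$, where $A=\int|f'|^{2/3}$. Isolating the most extreme group of $m$ observations reduces it by about $2\sigma^2\log(n/m)$. Isolating a group seems to cost two steps. It costs only one, because the nearby breakpoints can slide, almost for free, until one of them meets the group. The threshold is the value of $K$ at which the two reductions agree.

Three lines of research bear on this work.

**Reduced isotonic regression.** Without a minimum step length, the monotone fit is obtained by merging pieces of the isotonic fit (Haiminen et al., 2008), which leads to fast algorithms (Hardwick and Stout, 2014). Gao et al. (2020) show that the minimax risks over monotone and unrestricted $K$-step signals have orders $K\log\log(16n/K)$ and $K\log(en/K)$ for $K\ge3$, and that the unrestricted problem is the more sensitive to the tails of the noise. They compare worst-case risks, whereas we ask when the two fits coincide.

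**Least-squares segmentation.** The closest work is that of Boysen et al. (2009), who obtain convergence rates when each jump is penalized by more than $2\sigma^2\log n$. They use local exchanges: every jump of the fit is worth at least one penalty, and an interval cut out of a step is worth at most two. We borrow this idea. To reach a sharp threshold, we close that factor of two and determine the price of a step under a cardinality constraint. Overfitting below a minimal penalty is studied by Birgé and Massart (2007), and the isolation of outliers by Fearnhead and Rigaill (2019).

**Partitions chosen in advance.** The noiseless error $nA^3/(12K^2)$ is the classical quantization formula of Panter and Dite (1951). Kiefer and Wolfowitz (1976) use the fact that a histogram of a strictly decreasing density is monotone with high probability on a fixed grid with mesh of order $(\log n/n)^{1/3}$. The easy half of Theorem 4 is a uniform version of that observation. The other half must force an *optimized* partition to reveal a violation.

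We proceed as follows. Section 2 sets up the model. Section 3 analyses the relaxed problem deterministically. Sections 4 and 5 prove the thresholds on the number and on the length of the steps. Section 6 returns to the electricity data, and Section 7 concludes.

## 2. Problem definition

We observe
$$x_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $f\in C^1[0,1]$ and $f'<0$ on $[0,1]$. Except in Section 3 and Section 4.3, the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables. We also write $f$ for the vector with entries $f_i=f(i/n)$.

A *block* is a nonempty set of consecutive indices. A *partition* divides $\{1,\dots,n\}$ into blocks of at least $m$ points each, where $m=m_n\in\{1,\dots,n\}$ is deterministic. This corresponds to a minimum step length $m/n$. For a block $C$, let $\bar x_C$ and $\bar f_C$ denote averages, and let $ER(C)=\sum_{i\in C}(x_i-\bar x_C)^2$. We compare the problems
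$$\text{(LSP)}\qquad E_{\rm LSP}(K)=\min_{|P|\le K}\ \min_{u\text{ non-increasing}}\ \sum_{C\in P}\sum_{i\in C}(x_i-u_C)^2,$$
$$\text{(RLX)}\qquad E_{\rm RLX}(K)=\min_{|P|\le K}\ \sum_{C\in P}ER(C),$$
where $P$ ranges over partitions and the step values may have either sign. Let $E_{\rm ISO}$ be the error of the ordinary isotonic fit. Both $E_{\rm RLX}$ and $E_{\rm ISO}$ are lower bounds on $E_{\rm LSP}$.

From now on, *optimal* means optimal for RLX.

**Definition 1.** The breakpoint between consecutive blocks $C,C'$ is a *rise* if $\bar x_C<\bar x_{C'}$. The relaxation is *exact* if $E_{\rm RLX}(K)=E_{\rm LSP}(K)$ or, equivalently, if some optimal partition has no rise.

Put $A=\int_0^1|f'|^{2/3}$, $s=\min|f'|$, and
$$K_1=A\left(\frac{n}{12\sigma^2\log(n/m)}\right)^{1/3},\qquad m_*=\left(\frac{4\sigma^2n^2\log n}{3s^2}\right)^{1/3}.$$
All limits are taken as $n\to\infty$, with $f$ and the law of the noise fixed. We write *w.h.p.* for "with probability tending to one".

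## 3. Local exchanges in the relaxed problem

In this section the noise vectors form a deterministic sequence.

### 3.1. Rescaling and basic properties

Choose a unit of error $\Lambda=\Lambda_n>0$, and set
$$h=(n^2\Lambda)^{1/3},\qquad \kappa=A\left(\frac n{6\Lambda}\right)^{1/3}\asymp\frac nh .$$
Note that $\sqrt{\Lambda/h}=h/n$. We assume that $m=o(h)$, $h=o(n)$ and $K/\kappa\to c\in[0,\infty]$.

For $C=\{i+1,\dots,j\}$, define the *size* and the *energy*
$$v(C)=\frac\kappa A\int_{i/n}^{j/n}|f'|^{2/3},\qquad e(C)=\frac1\Lambda\Big(ER(C)-\sum_{k\in C}\varepsilon_k^2\Big).$$
Then $v(C)\asymp|C|/h$, the sizes in a partition add up to $\kappa$, and RLX minimizes the total energy. Further, let
$$S(C)=\sum_{k\in C}\varepsilon_k,\qquad \zeta(C)=\frac{S(C)}{\sqrt{\Lambda|C|}},\qquad z(C)=\zeta(C)^2 .$$
To the breakpoint between $C$ and $C'$ we attach the number $q=z(C)+z(C')$.

Fix sequences $\rho\to0$ and $H\in\mathbb N$ with $H/h\to\infty$. A block is *quiet* if all its sub-blocks satisfy $|S|\le\rho\sqrt{h\Lambda}$.

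**Definition 2.** The noise is *regular at level* $\theta\ge0$ if the following conditions hold.

- (R1) Every block satisfies $S(C)^2\le4\Lambda\max(|C|,m)$.
- (R2) The union of the non-quiet blocks of at most $H$ points has $o(n)$ points.
- (R3) For each fixed $y>\theta$, the number of breakpoints with $q\ge y$ is $o(\kappa)$, uniformly over partitions.

We assume regularity for the rest of the section. By (R1), every partition has $z\le4$ and $q\le8$.

**Lemma 1.**

(a) *Uniformly over blocks with at least $m$ points and size $v=O(1)$,*
$$e=v^3/2-z+r,\qquad r=O(v).$$
*For quiet blocks, $r=o(v)$ and $z=O(\rho^2/v)$. In particular, $\sum|r|=o(\kappa)$ over any partition with sizes $O(1)$.*

(b) *Merging consecutive blocks $C,C'$, with $\ell,\ell'$ points and sizes $v,v'$, increases the energy by $d^2$, where $d=d_f+d_\varepsilon$, $d_f>0$, and*
$$\frac{s^2\ell\ell'(\ell+\ell')}{4h^3}\le d_f^2\asymp vv'(v+v'),\qquad d_\varepsilon=\sqrt{\tfrac{\ell'}{\ell+\ell'}}\,\zeta(C)-\sqrt{\tfrac{\ell}{\ell+\ell'}}\,\zeta(C').$$
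*Moreover, $d_\varepsilon^2\le q$. The breakpoint is a rise if and only if $d<0$, and in that case $d^2\le q$.*

*Proof.* (a) Let $\ell=|C|$. Expanding the square gives
$$\Lambda e(C)=\sum_C(f_i-\bar f_C)^2+2\sum_C\varepsilon_i(f_i-\bar f_C)-\Lambda z(C).$$
Let $s_C$ be the value of $|f'|$ at any point of the block. By uniform continuity of $f'$, the first sum equals
$$(1+o(1))\,s_C^2\,\frac{\ell^3-\ell}{12n^2}=\Lambda\big(v^3/2+o(v)\big).$$
By summation by parts, the second sum is $O(\ell/n)\max_{C'\subseteq C}|S(C')|$. This is $O(\Lambda v^{3/2})$ by (R1), and $O(\Lambda\rho v)$ if $C$ is quiet. The bound on $z$ follows from the definition of quietness, and the last claim from (R2).

(b) The usual formula for pooling two means gives
$$d=\sqrt{\frac{\ell\ell'}{(\ell+\ell')\Lambda}}\,(\bar x_C-\bar x_{C'}).$$
Split $x=f+\varepsilon$. The difference $\bar f_C-\bar f_{C'}$ is $(\ell+\ell')/(2n)$ times a number between $s$ and $\max|f'|$. The Cauchy–Schwarz inequality gives $d_\varepsilon^2\le q$. If $d<0$, then $|d|<|d_\varepsilon|$. ∎

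**Lemma 2.** *If $c=0$, then optimal partitions have no rise for large $n$. If $c>0$, then all their blocks have size $O(1)$.*

*Proof.* By Lemma 1(b), halving a block whose size tends to infinity lowers the energy by an amount that tends to infinity. The halves have at least $m$ points, since $m=o(h)$.

Suppose that $c=0$ and there is a rise. Merge there, at a cost of at most 8, and then halve a block of size at least $\kappa/K$. This contradicts optimality.

Suppose that $c>0$ and that, along a subsequence, some block has size tending to infinity. Halve it. If there are now $K+1$ blocks, two consecutive ones have total size at most $2\kappa/K=O(1)$, and merging them costs $O(1)$. This again contradicts optimality. ∎

### 3.2. The price of a step

A *run* is a union of consecutive blocks of a partition. When we cut a run into blocks of equal size, equality is meant up to $o(1)$. Blocks whose size is bounded below have at least $m$ points for large $n$. By (R2), disjoint non-quiet runs of size $O(1)$ have total size $o(\kappa)$.

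The next two lemmas show that one step is worth $c^{-3}$, provided that $c^{-3}>\theta$.

**Lemma 3.** *Let $0<c<\infty$ and $c^{-3}>\theta$. A partition with at most $K$ blocks, all of size $O(1)$, can be changed into one with one more block and with energy lower by at least $c^{-3}-o(1)$.*

*Proof.* Fix an integer $R$ and $y\in(\theta,c^{-3})$. Group the blocks into runs of $R$, leaving fewer than $R$ over. Discard the runs that are not quiet or that contain a block with $z\ge y$. By (R2) and (R3), the remaining runs have total size $(1-o(1))\kappa$. There are at most $K/R$ of them, so one has mean block size $a\ge1/c-o(1)$.

We use the identity
$$\frac{v^3}2=\frac{3a^2v}2-a^3+\frac{(v-a)^2(v+2a)}2. \tag{1}$$
Consider a block of the chosen run. If $v\ge\rho$, then $z=O(\rho)$. If $v<\rho$, the last term of (1) is $a^3-o(1)>y>z$. In both cases, $e\ge3a^2v/2-a^3-o(1)$. Hence the run has energy at least $Ra^3/2-o(1)$.

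Cutting it into $R+1$ blocks of equal size gives energy at most $R^3a^3/(2(R+1)^2)+o(1)$. The gain is at least
$$a^3\,\frac{R(2R+1)}{2(R+1)^2}-o(1),$$
and $R$ can be taken arbitrarily large. ∎

**Lemma 4.** *Let $0<c\le\infty$ and $y>\max(c^{-3},\theta)$. For large $n$, a partition with $K+1$ blocks, all of size $O(1)$, can be changed into one with $K$ blocks and with energy higher by at most $y$.*

*Proof.* If some breakpoint has $d^2\le y$, merge there. Otherwise, fix $y'\in(\theta,y)$. Every breakpoint with $q<y'$ has $d_f\ge\sqrt y-\sqrt{y'}$. By Lemma 1(b), both of its blocks then have size at least some constant $\tau>0$. By (R3), all but $o(\kappa)$ blocks have size at least $\tau$. In particular, $c<\infty$.

Group the blocks into runs of $R$. Discard the runs containing a block of size less than $\tau$, and then those that are not quiet. This removes $o(\kappa)$ runs, so one of the others has mean block size $a\le1/c+o(1)$. Its blocks have $z=o(1)$, so its energy is at least $Ra^3/2-o(1)$. Cutting it into $R-1$ blocks of equal size costs at most
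$$a^3\,\frac{R(2R-1)}{2(R-1)^2}+o(1),$$
which is less than $y$ when $R$ is large. ∎

We now show that a tiny block can be inserted into a monotone fit at the cost of a single step. Call a quiet block of $H$ points a *$y$-window* if its middle third contains a block $J$ with $|J|=m$ and $z(J)\ge y$.

**Lemma 5.** *Suppose that a partition has sizes $O(1)$ and has no rise between blocks contained in some $y$-window. Then it can be changed into a partition with sizes $O(1)$, at most one more block, and energy lower by at least $y-o(1)$.*

*Proof.* Let $v_0\ge1$ bound the sizes, and fix a large integer $R$. Choose a run $T\supset J$ such that the two components $T_1,T_2$ of $T\setminus J$ have sizes $V_1,V_2\in[R,R+v_0]$. Let $T^-$ and $T^+$ be runs immediately to the left and right of $T$, with sizes in $[1,1+v_0]$. For large $n$, all three runs lie in the window.

We first bound the energy of $T$ from below. By quietness, $\bar x_{T^\pm}=\bar f_{T^\pm}+O(\rho h/n)$. The block means in $T$ are non-increasing and lie between $\bar x_{T^+}$ and $\bar x_{T^-}$. Define $\varphi_i=\bar x_C-\bar f_C$ for $i$ in a block $C$ of $T$. It follows that $\varphi$ has supremum norm and total variation $O(h/n)$, with constants depending on $R$. Summation by parts gives
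$$\sum_{C\subseteq T}z(C)=\frac1\Lambda\sum_{i\in T}\varepsilon_i\varphi_i=O(\rho).$$
Let $k$ be the number of blocks in $T$, and let $V=V_1+V_2$. By Lemma 1(a) and convexity, $T$ has energy at least $V^3/(2k^2)-o(1)$.

We now rebuild $T$. Put $k'=\min(k,R^2)$ and $a=V/k'\le v_0$. Write $V_j=a(k_j+t_j)$, where $k_1,k_2$ are integers with sum $k'$, $t_1=-t_2$, and $|t_j|\le1/2$. Then $k_j\ge R/v_0-1/2$. Cut $T_j$ into $k_j$ blocks of equal size, and make $J$ a block. The sizes $V_j/k_j$ lie in $[1/R,2v_0]$. The new energy is at most
$$\frac{a^3}2\sum_{j=1}^2\frac{(k_j+t_j)^3}{k_j^2}-y+o(1)=\frac{V^3}{2k'^2}+O(1/R)-y+o(1),$$
because the terms linear in $t_j$ cancel. Finally, $V^3/k'^2\le V^3/k^2+O(1/R)$, and $R$ can be taken arbitrarily large. ∎

**Proposition 1.** *Every optimal partition has the following properties.*

1. *If $0<c<\infty$ and $c^{-3}>\theta$, every rise has $q\ge c^{-3}-o(1)$.*
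2. *If $0<c\le\infty$ and $y>\max(c^{-3},\theta)$, then for large $n$ every $y$-window contains a rise.*

*Proof.* The sizes are $O(1)$ by Lemma 2. For part 1, merge at the rise and apply Lemma 3. Optimality gives $q\ge d^2\ge c^{-3}-o(1)$.

For part 2, suppose that some $y$-window contains no rise, and apply Lemma 5. If the result has $K+1$ blocks, apply Lemma 4 with a constant strictly between $\max(c^{-3},\theta)$ and $y$. The energy has decreased, which is impossible. ∎

### 3.3. The fit when tiny steps abound

When $\theta>0$, we add the following condition.

- (R4) Every block of at least $\rho h$ points contains a block $J$ with $|J|=m$ and $z(J)\ge\theta-o(1)$, uniformly.

**Proposition 2.** *Let $0<c<\infty$, and let $t_*$ be the median of $c/2$, $\theta^{-1/3}$ and $c$, with $0^{-1/3}=\infty$. Every optimal partition has $(c-t_*)\kappa+o(\kappa)$ rises, and its energy is*
$$\Big(\frac1{2t_*^2}-\theta(c-t_*)\Big)\kappa+o(\kappa).$$

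*Proof.* Define
$$\Phi(t)=\frac1{2t^2}-\theta\min(c-t,c/2),\qquad 0<t\le c.$$
This function decreases on $(0,c/2]$ and is strictly convex on $[c/2,c]$. Its unique minimizer is $t_*$.

*Upper bound.* Start with $L=\min(K,\lfloor t_*\kappa\rfloor)$ blocks of equal size. If $t_*<c$, select $\min(K-L,L-1)=(c-t_*+o(1))\kappa$ breakpoints. For each, use (R4) to find $J$ among the next $\lceil\rho h\rceil$ points. Make $J$ a block, and let the two original blocks end at its two ends. Their sizes change by $o(1)$. By Lemma 1(a), the energy is at most $\kappa\Phi(t_*)+o(\kappa)$.

*Lower bound.* Take an optimal partition. Choose $\tau_n\to0$ so slowly that $\rho^2=o(\tau_n)$ and the non-quiet blocks have total size $o(\tau_n\kappa)$. Call a block *long* if $v\ge\tau_n$, and *short* otherwise. Then the long blocks have $\sum z=o(\kappa)$, and the short blocks have total size $o(\kappa)$.

Pass to a subsequence along which there are $(t+o(1))\kappa$ long and $(u+o(1))\kappa$ short blocks. We have $t+u\le c$, and $t>0$ by Lemma 2. By Lemma 1(a) and (1) with $a=1/t$, the energy equals
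$$\frac\kappa{2t^2}+W-Z+o(\kappa),\qquad W=\sum_{\rm long}\frac{(v-a)^2(v+2a)}2,\quad Z=\sum_{\rm short}z .$$
Conditions (R1) and (R3) give $Z\le\theta u\kappa+o(\kappa)$. Summing over breakpoints, they also give $2Z\le\sum q+8\le\theta c\kappa+o(\kappa)$. Thus the energy is at least $\kappa\Phi(t)+W-o(\kappa)$. Comparison with the upper bound proves the formula for the energy, and shows that
$$t=t_*,\qquad W=o(\kappa),\qquad Z=\theta(c-t_*)\kappa+o(\kappa).$$
It follows that $u=c-t_*$. This is clear if $t_*=c$. Otherwise $\theta>0$, and the first bound on $Z$ applies.

*Rises.* Since $W=o(\kappa)$, all but $o(\kappa)$ long blocks are quiet and have size $a+o(1)$. Call these blocks *standard*. Between two standard blocks, $d_f$ is bounded below and $d_\varepsilon=o(1)$, so there is no rise. This settles the case $u=0$.

If $u>0$, the average of $z$ over the short blocks tends to $\theta>0$. By (R1) and (R3), all but $o(\kappa)$ of them must have $z\ge2\theta/3$. By (R3), only $o(\kappa)$ pairs of such blocks are adjacent. Hence all but $o(\kappa)$ short blocks $J$ have $z(J)\ge2\theta/3$ and lie between two standard blocks. At the two ends of such a block, Lemma 1(b) gives $d=-\zeta(J)+o(1)$ and $d=\zeta(J)+o(1)$. Exactly one end is a rise. ∎

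## 4. Thresholds on the number of steps

In this section, $m=o(m_*)$ and $\log m/\log n\to\gamma\in[0,2/3]$. To say that an asymptotic property holds w.h.p. means that there are events $\Omega_n$, of probability tending to one, such that every sequence of noise vectors chosen from the $\Omega_n$ has the property.

### 4.1. Exactness under Gaussian noise

We take $\Lambda=2\sigma^2\log n$ and $\theta=2/3-\gamma$. Then
$$m_*^3=\frac{2h^3}{3s^2},\qquad \kappa=n^{1/3-o(1)},\qquad K_1\sim(1-\gamma)^{-1/3}\kappa .$$
The next lemma uses the standard rounding of intervals in scan statistics (Arias-Castro et al., 2005). It holds for every sequence $m$.

**Lemma 6.** *W.h.p., every block has $S(C)^2\le3\Lambda|C|$, and every partition has at most $(n/m)\,n^{-y+o(1)}$ breakpoints with $q\ge y$, uniformly in $y\ge0$.*

*Proof.* The first claim follows from a union bound, since it fails for a given block with probability at most $n^{-3}$.

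Consider consecutive blocks with $\ell_1,\ell_2\ge m$ points. Let $r_j$ be the largest power of two not exceeding $\max(1,\ell_j/\log n)$. Round the left, middle and right endpoints down to multiples of $r_1$, $\min(r_1,r_2)$ and $r_2$, respectively. The endpoints of block $j$ move by at most $\ell_j/\log n$. By the first claim, $q$ changes by $O((\log n)^{-1/2})$. Distinct breakpoints of a partition give distinct rounded pairs, because a rounded middle endpoint stays to the right of the preceding breakpoint.

There are $O(\log^2n)$ choices of $(r_1,r_2)$. For each, there are $O(n\log n/m)$ choices of the middle endpoint, and then $O(\log^2n)$ choices of the other two. For a fixed pair, $2q\log n$ has the $\chi^2_2$ law, so $\Pr(q\ge y)=n^{-y}$.

Apply Markov's inequality at each multiple $y$ of $1/\log n$ in $[0,7]$. W.h.p., for all these $y$, at most $(n/m)n^{-y}\log^7n$ rounded pairs have $q\ge y$. Since $q\le6$, the lemma follows. ∎

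**Lemma 7.** *Let $H=\lceil h(\log n)^{1/4}\rceil$ and $\rho=(\log n)^{-1/8}+(m/h)^{1/4}$. W.h.p., the noise is regular at level $\theta$, it satisfies (R4) if $\theta>0$, and for each fixed $y\in(\theta,1-\gamma)$ there are at least $n^{1-\gamma-y-o(1)}$ disjoint $y$-windows.*

*Proof.* Lemma 6 gives (R1) and (R3).

Call a block *very quiet* if it is quiet with $\rho/3$ in place of $\rho$. By Kolmogorov's inequality, a fixed block of at most $2H+1$ points fails to be very quiet with probability $O(H/(\rho^2h\Lambda))=o(1)$. Apply this to the $H$-neighbourhood of each index. Markov's inequality then gives (R2).

A fixed block has $z\ge y$ with probability $\pi_y=n^{-y+o(1)}$. If $\theta>0$, a block of at least $\rho h$ points contains $n^{\theta-o(1)}$ disjoint blocks of $m$ points. For fixed $\delta\in(0,\theta)$, the probability that all of them have $z<\theta-\delta$ is at most $\exp(-n^{\delta-o(1)})$. A union bound gives (R4).

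Finally, take $\lfloor n/H\rfloor$ disjoint blocks $D$ of $H$ points. In the middle third of each, fix $M=\lfloor H/(4m)\rfloor$ disjoint candidates $J$ of $m$ points. Since $y>\theta$, we have $M\pi_y\to0$. Consider the event that $J$ is the only candidate in $D$ with $z\ge y$ and that both components of $D\setminus J$ are very quiet. The noise on $J$ is independent of the rest, so this event has probability at least $\pi_y(1-M\pi_y-o(1))$.

These events are disjoint within each $D$ and independent between different $D$. The number that occur is therefore binomial with mean $n^{1-\gamma-y+o(1)}$, and w.h.p. it is at least half its mean. Each occurrence gives a $y$-window, because the sub-blocks of $J$ have $|S|\le\sqrt{3\Lambda m}\le(\rho/3)\sqrt{h\Lambda}$.

A diagonal argument over rational $y$ and $\delta$, together with monotonicity in $y$, gives a single sequence of events $\Omega_n$. ∎

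**Theorem 1.** *Let $m=o(m_*)$ and $\delta>0$. W.h.p., the relaxation is exact for every $K\le(1-\delta)K_1$, and for no $K\ge(1+\delta)K_1$.*

*Proof.* By passing to subsequences, the assumption that $\log m/\log n$ converges loses no generality. Suppose that, for infinitely many $n$, the statement fails at some point of $\Omega_n$ and some $K=K_n$. Pass to a subsequence with $K/\kappa\to c\in[0,\infty]$.

If $K\le(1-\delta)K_1$, then either $c=0$ or $c^{-3}>1-\gamma>\theta$. Lemma 6 gives $q\le1-\gamma+o(1)$ at every breakpoint. By Lemma 2 or Proposition 1(1), no optimal partition has a rise.

If $K\ge(1+\delta)K_1$, choose $y$ strictly between $\max(c^{-3},\theta)$ and $1-\gamma$. Lemma 7 provides a $y$-window. By Proposition 1(2), every optimal partition has a rise. Both cases contradict the supposed failure. ∎

### 4.2. Rises and lower bounds beyond the threshold

For $\gamma<2/3$, put
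$$K_2=\Big(\frac{1-\gamma}{2/3-\gamma}\Big)^{1/3}K_1,\qquad L=\operatorname{median}(K/2,\,K_2,\,K).$$

**Theorem 2.** *Let $\gamma<2/3$, and let $K/K_1$ tend to a positive finite limit. W.h.p., the number of rises of every optimal partition is as follows, where the ranges refer to limiting ratios.*

| Range | Number of rises |
|---|---|
| $K<K_1$ | $0$ |
| $K_1<K<K_2$ | $(n/m)^{1-(K_1/K)^3+o(1)}$ |
| $K_2\le K\le2K_2$ | $K-K_2+o(K)$ |
| $K\ge2K_2$ | $K/2+o(K)$ |

*Moreover, w.h.p.,*
$$E_{\rm LSP}(K)-E_{\rm ISO}=\frac{nA^3}{12K^2}+o\Big(\frac n{K^2}\Big), \tag{2}$$
$$E_{\rm RLX}(K)-E_{\rm ISO}=\frac{nA^3}{12}\Big(\frac1{L^2}-\frac{2(K-L)}{K_2^3}\Big)+o\Big(\frac n{K^2}\Big). \tag{3}$$

*Proof.* The first row was shown in the proof of Theorem 1. In the second row, $c^{-3}=(1-\gamma)\lim(K_1/K)^3$ lies in $(\theta,1-\gamma)$. Proposition 1(1) and Lemma 6 give the upper bound. Proposition 1(2) and Lemma 7, with $y$ decreasing to $c^{-3}$, give the lower bound. The last two rows follow from Proposition 2, since $K_2\sim\theta^{-1/3}\kappa$ and $L\sim t_*\kappa$.

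Let $x^*$ be the isotonic fit, and let $N^*$ be its number of distinct values. Meyer and Woodroofe (2000) prove that, for Gaussian noise and a bounded monotone signal,
$$\mathbb E\langle\varepsilon,x^*-f\rangle=\sigma^2\,\mathbb EN^*=O(n^{1/3}).$$
Since $x^*$ is a projection onto a convex set, every non-increasing vector $g$ satisfies
$$\|x-g\|^2\ge E_{\rm ISO}+\|x^*-g\|^2. \tag{4}$$
Taking $g=f$ gives
$$\|x^*-f\|^2\le\|\varepsilon\|^2-E_{\rm ISO}\le2\langle\varepsilon,x^*-f\rangle .$$
As $n/K^2\asymp n^{1/3}(\log n)^{2/3}$, all three quantities are $o(n/K^2)$ w.h.p. Now (3) follows from Proposition 2 and $\Lambda\kappa^3=nA^3/6$.

Zero noise is regular at level 0. By Proposition 2, the optimal fit $g_0$ to the noiseless data has $\|f-g_0\|^2\sim nA^3/(12K^2)$. It is deterministic and feasible for LSP, and $\langle\varepsilon,f-g_0\rangle$ has standard deviation $\sigma\|f-g_0\|$. This gives the upper bound in (2). For the lower bound, apply (4) to any $g$ feasible for LSP, and use $\|x^*-g\|\ge\|f-g_0\|-\|x^*-f\|$. ∎

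Thus, between $K_2$ and $2K_2$, essentially all additional steps are tiny. Beyond $2K_2$, long and tiny steps alternate almost everywhere. Bucarey et al. (2021) observed that either of their two lower bounds can be the tighter one. We can now say where they cross.

**Corollary 1.** *Let $\gamma<2/3$ and $\delta>0$. W.h.p., $E_{\rm RLX}(K)>E_{\rm ISO}$ for every $K\le(3/2-\delta)K_2$, and $E_{\rm RLX}(K)<E_{\rm ISO}$ for every $K\ge(3/2+\delta)K_2$.*

*Proof.* For $K_2\le K\le2K_2$, the main term of (3) has the sign of $3K_2-2K$. Apply this on either side of $3K_2/2$, and use that $E_{\rm RLX}(K)$ is non-increasing in $K$. ∎

### 4.3. Heavy-tailed noise

Under Gaussian noise, a step length $m=o(m_*)$ raises $K_1$ by a factor of at most $3^{1/3}+o(1)$. With outliers, its effect is much greater.

**Theorem 3.** *Let the $\varepsilon_i$ be i.i.d., with mean zero, variance $\sigma^2$, and $\Pr(|\varepsilon_i|>t)\asymp t^{-\alpha}$ as $t\to\infty$, where $\alpha>3$.*

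1. *If $\gamma<2/\alpha$, Theorem 1 holds with $K_1$ replaced by the random number*
$$A\Big(\frac{nm}{6\max_i\varepsilon_i^2}\Big)^{1/3},$$
*which is $n^{(1+\gamma-2/\alpha)/3+o(1)}$ w.h.p.*
2. *If $\gamma>2/\alpha$, Theorem 1 holds unchanged.*

*Proof.* For part 1, let $M=\max|\varepsilon_i|$ and $\Lambda=M^2/m$, so that the proposed threshold is $\kappa$. Take $H=\lceil h\log n\rceil$. W.h.p., $M=n^{1/\alpha+o(1)}$. Then $\Lambda$ grows like a positive power of $n$, $m=o(h)$, $H\le n^{0.9}$ and $\kappa\ge n^{0.1}$.

Fix a sufficiently small $\eta>0$, and call $i$ an *outlier* if $|\varepsilon_i|>b=n^{1/\alpha-\eta}$. First-moment bounds show that, w.h.p., there are at most $n^{2\alpha\eta}$ outliers, they are more than $\Delta=n^{1-3\alpha\eta}$ apart, and none is within $n^{0.9}$ of either end.

The variables $\varepsilon_i\mathbf 1\{|\varepsilon_i|\le b\}$ have mean $O(b^{1-\alpha})=o(n^{-1/2})$. By Bernstein's inequality, w.h.p. their sum over every block $C$ is
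$$O\big(\sqrt{|C|\log n}+b\log n\big).$$
This is $o(\sqrt{\Lambda\max(|C|,m)})$, and it is $o(\sqrt{h\Lambda})$ when $|C|\le H$. A single outlier contributes at most $M=\sqrt{m\Lambda}=o(\sqrt{h\Lambda})$. Hence every block of at most $H$ points is quiet, for a suitable $\rho\to0$.

A block of at least $m$ points has $z=o(1)$ if it contains no outlier. The same holds if it has at least $\Delta/2$ points, because $n^{4\alpha\eta}m/\Delta\to0$. Any other such block contains exactly one outlier and has $z\le1+o(1)$, and two blocks of this last kind cannot be adjacent. Blocks of fewer than $m$ points have $|S|\le(1+o(1))M$.

Consequently, the noise is regular at level 0, and $q\le1+o(1)$ at every breakpoint. The largest outlier provides a $y$-window for each fixed $y<1$. The proof of Theorem 1 now applies with 1 in place of $1-\gamma$.

For part 2, choose $r\in(2,\alpha)$ with $\gamma>2/r$. By Komlós et al. (1976) and Major (1976), centred i.i.d. variables with a finite $r$-th moment can be coupled with Gaussian ones of the same variance so that their first $n$ partial sums differ by $o(n^{1/r})$ almost surely. This is $o(\sqrt m)$. It changes $\zeta$ by $o(1)$ on blocks of at least $m$ points. It preserves (R1), and it preserves quietness after enlarging $\rho$. Thus every property of the noise used in Theorem 1 still holds. ∎

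## 5. The threshold on the length of steps

We return to Gaussian noise. When $m$ is comparable to $m_*$ and $K$ is unrestricted, the blocks are packed at nearly their minimum length, so breakpoints can no longer slide as in Lemma 5.

We therefore construct a noise pattern that forces a violation whatever happens around it. Its centre just reverses the order of two block means. Its long, faint wings bring the breakpoints into the required positions. We work with the increasing signal $t$ and with minimum length 1.

**Lemma 8.** *For every $\delta>0$, there are an integer $N$ and a piecewise linear function $G$ on $[-N-2,N+2]$ such that $\int(G(t)-t)^2dt\le1/2+\delta$ and the following holds.*

*Let $-t_0,t_1\in[N,N+2]$. Let $Q$ divide $[t_0,t_1]$ into intervals with lengths in $[1,2]$, on which the means of $G$ are non-decreasing. Then some division of $[t_0,t_1]$ into intervals of length at least 1, not all of length 1, has a strictly smaller value of $\sum_C\int_C(G-\bar G_C)^2$.*

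*Proof.* Fix $\omega\in(1/2,1)$ with $2\omega^2<1/2+\delta$. We will choose a small $\eta\in(0,1/4)$ and then a smaller $\beta>0$. Let $N=\lceil\beta^{-3/2}\rceil$, and let $G$ be the odd function with
$$G(t)=(1-\beta)t+\beta\lfloor(t-\eta)_+\rfloor-\omega\mathbf 1_{(0,1)}(t),\qquad t>0 .$$
It differs by at most $2\beta$ from its version with $\beta=0$. Since $N\beta^2\to0$, we have $\int(G-t)^2\to2\omega^2$ as $\beta\to0$.

Write $G=(1-\beta)t+\phi$. The step function $\phi$ jumps by $-2\omega$ at 0, by $\omega$ at $\pm1$, and by $\beta$ at $\pm(k+\eta)$ for integers $k\ge1$. For an interval $C$ of length $\ell$, define its *excess* by
$$\psi(C)=\int_C(G-\bar G_C)^2-\frac{(1-\beta)^2\ell}{12}.$$
Divisions of the same interval may be compared by their total excess. Expanding the square gives
$$\psi(C)=\frac{(1-\beta)^2(\ell^3-\ell)}{12}+(1-\beta)\sum_j\Delta_j\ell_j^-\ell_j^++\int_C(\phi-\bar\phi_C)^2, \tag{5}$$
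where $\Delta_j$ runs over the jumps in $C$, and $\ell_j^\pm$ are their distances to its ends. In particular, an interval of length at least 1 has $\psi\ge0$ unless 0 lies in its interior.

*Step 1: the centre.* Consider an interval $[-u,w]$ of $Q$ containing 0, together with its two neighbours. We claim that their total excess is at least a constant $c_0>0$, depending only on $\omega$, once $\beta$ is small. By compactness, it suffices to prove strict positivity for $\beta=0$. Let $\ell=u+w\in[1,2]$.

Suppose first that $u,w\le1$. By (5), the neighbours contribute at least $\omega u(1-u)+\omega w(1-w)$, with strict inequality if either is longer than 1. The total is therefore at least
$$\frac{\ell^3-\ell}{12}-\omega\ell(\ell-1)+\frac{4\omega^2uw}\ell=(\ell-1)\Big[\frac{\ell(\ell+1)}{12}-\omega\ell+\frac{4\omega^2}\ell\Big]+\frac{4\omega^2(1-u)(1-w)}\ell. \tag{6}$$
At $\omega=1/2$, the bracket equals $(2-\ell)(6+3\ell-\ell^2)/(12\ell)\ge0$. It is strictly increasing in $\omega\ge1/2$, so it is positive. Hence the total can vanish only if $[-1,0]$ and $[0,1]$ are among the three intervals. Their means are $\omega-1/2$ and $1/2-\omega$, in decreasing order, which the hypothesis excludes.

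By symmetry, the remaining case is $w=1+r$ with $r>0$, so that $u<1$. Now (5) bounds the total below by
$$\frac{\ell^3-\ell}{12}+\omega\big[r(1-u)-u(1+u)\big]+\omega^2\Big[1+u-\frac{(1-u)^2}\ell\Big],\qquad\ell=1+u+r .$$
This is strictly increasing in $r$, and at $r=0$ it equals (6) with $w=1$. The claim follows.

*Step 2: the wings.* Suppose that $Q$ cannot be improved. Compare it with the division whose breakpoints are 0 and $\pm(k+\eta)$ for $1\le k\le N-2$. All but four intervals of that division have zero excess, and those four have bounded excess. Thus $Q$ has total excess $O(1)$.

Let $D(t)=\operatorname{dist}(t,\mathbb Z+\eta)$. An interval of $Q$ with left end $t\ge2$ contains the next point of $\mathbb Z+\eta$, so (5) gives $\psi\ge\beta D(t)/4$. The other intervals contribute a nonnegative amount in total, by Step 1. Hence
$$\sum\beta D(t)=O(1),$$
where the sum is over the breakpoints in $[1/\beta,N-1]$. Over the same breakpoints, $\sum1/t$ is of order $\log(1/\beta)$. One of them, say $t_+$, therefore satisfies
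$$D(t_+)\le\beta t_+D(t_+)=O\big(1/\log(1/\beta)\big).$$
For small $\beta$, this is less than $\eta$. By symmetry, there is a corresponding breakpoint $t_-<0$.

*Step 3: the improvement.* Lay unit intervals leftwards from $t_+$ until reaching a point of $(1,1+2\eta)$. Lay unit intervals rightwards from $t_-$ until reaching a point of $(-1-2\eta,-1)$. Cut what remains at 0.

By (5), each unit interval on the right has excess at most $\beta D(t_+)$, and similarly on the left. The two middle intervals are longer than 1 and have excess $O(\eta+\beta)$. The new total excess on $[t_-,t_+]$ is thus $O(\eta+1/\log(1/\beta))$, with an absolute constant. The old one was at least $c_0$. Choosing $\eta$ and then $\beta$ small gives a contradiction. ∎

**Theorem 4.** *Let $\delta>0$. If $m\ge(1+\delta)m_*$, then w.h.p. the relaxation is exact for every $K$. If $m\le(1-\delta)m_*$, then w.h.p. it is not exact for $K=n$.*

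*Proof.* Let $m\ge(1+\delta)m_*$. Lemma 6, applied with minimum length $\lceil m_*\rceil$, gives $q\le1/3+o(1)$ at every breakpoint of every partition. By Lemma 1(b),
$$d_f^2\ge\frac{s^2m^3}{2h^3}\ge\frac{(1+\delta)^3}3 .$$
Hence no partition has a rise.

Let $m\le(1-\delta)m_*$. By passing to subsequences, we may assume that $m/h\to\mu$. Theorem 1 covers $\mu=0$, so suppose that $\mu>0$. We have $s^2\mu^3/2<1/3$. Choose $G$ from Lemma 8 and a nondegenerate interval $U\subset(0,1)$ such that
$$\chi:=\mu^3\sup_U|f'|^2\int(G-t)^2<1/3 .$$

We first show that the pattern occurs in the noise. There are $n^{1/3-o(1)}$ disjoint blocks of $(2N+4)m$ points in $nU$. Consider one with centre $i_0$, put $s_0=|f'(i_0/n)|$, and define on it the vector
$$g_{i_0+j}=-\frac{s_0m}n\big(G(j/m)-j/m\big).$$
Then $\|g\|^2/(2\sigma^2)\le(\chi+o(1))\log n$.

Let $B$ be the symmetric set of vectors on this block whose partial sums are at most $\sqrt m(\log n)^{1/4}$ in absolute value. Kolmogorov's inequality gives $\Pr(\varepsilon\in B)\to1$. By the formula for a shifted Gaussian density and the symmetry of $B$,
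$$\Pr(\varepsilon-g\in B)=e^{-\|g\|^2/(2\sigma^2)}\,\mathbb E\big[\mathbf 1_B(\varepsilon)\cosh(\langle\varepsilon,g\rangle/\sigma^2)\big]\ge n^{-\chi-o(1)} .$$
By independence, w.h.p. some block has $\varepsilon-g\in B$. On it, rescale the data to
$$Y_n(t)=\frac n{s_0m}\big(f(i_0/n)-x_{i_0+\lceil mt\rceil}\big).$$
Since $n/m^{3/2}\asymp(\log n)^{-1/2}$, the integrals of $Y_n$ over subintervals of $[-N-2,N+2]$ converge uniformly to those of $G$.

Suppose that, for infinitely many $n$, some noise vector with this property admits an optimal partition without a rise. Splitting a block cannot increase the error. As $K=n$, optimality implies that an admissible split produces equal means. We may therefore assume that all blocks have between $m$ and $2m$ points.

Take a run whose rescaled ends lie in $[-N-2,-N]$ and $[N,N+2]$. Along a subsequence, its blocks converge to a division $Q$ as in Lemma 8. That lemma supplies a strictly better division with some interval longer than 1. This slack allows us to approximate it by divisions of the same runs into blocks of at least $m$ points.

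Up to a positive factor and an additive constant, the error of a division of the run is $-\sum_C(\int_CY_n)^2/|C|$. The strict improvement therefore persists for large $n$, which contradicts optimality. ∎

## 6. The electricity data revisited

The proof of Theorem 1 suggests a rule of thumb: expect the relaxation to be exact while an additional step reduces the error by more than $2\sigma^2\log(n/m)$.

For their 2400 price-consumption observations, Bucarey et al. (2021) report errors of 7502 for $K=6$ and 7442 for $K=7$, and bounds of 7392 and 7402 for $K=8$. Estimating $\sigma^2$ by $7442/2400$ gives $2\sigma^2\log n\approx48$. The seventh step gains 60, and the relaxation is exact. The eighth gains between 40 and 50, and the relaxation fails through a tiny step.

This agreement is only an illustration. The number of steps is small, and those data need not satisfy our assumptions.

## 7. Conclusions

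Under Gaussian noise, the monotonicity constraint is redundant for every number of steps once the step length exceeds $m_*$, and no asymptotically shorter length has this property. For much shorter steps, it is redundant precisely up to $K_1$ steps. When $\gamma<2/3$, a positive fraction of the jumps go the wrong way beyond $K_2$, isotonic regression becomes the tighter bound at $3K_2/2$, and the fraction reaches one half at $2K_2$. Under heavy tails, the threshold grows like $m^{1/3}$ until $m$ is about $n^{2/\alpha}$, after which the Gaussian formula applies.

We have not determined the threshold in $K$ when $m$ is a fixed fraction of $m_*$. That case appears to require a variational problem interpolating between the isolated block of Lemma 5 and the pattern of Lemma 8.
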